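\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cin}{\mathrm{in}}
\newcommand{\cout}{\mathrm{out}}
\newcommand{\prob}[3]{\begin{description}
\item[Name:] #1 \item[Given:] #2 \item[Question:] #3 \end{description}}

\begin{document}
\sloppy

\title{Ties Make Single-Peaked Borda Manipulation Hard\\ Without Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitzsimmons and Hemaspaandra showed that allowing ties can turn single-peaked
Borda manipulation from an easy problem into an NP-complete one. Their
reductions use an unbounded coalition with large weights. We show that neither
is needed when the number of candidates is unbounded. Suppose that tied
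candidates receive their average Borda score, and that manipulators may cast
any weak order that is single-peaked, in Lackner's sense, on a given axis. Then
it is NP-complete to decide whether two unweighted manipulators can make a
given candidate one of the winners. This holds even if there are only four
other voters, all with total orders. Without ties the problem is in P.
Hardness extends to every fixed number $k\ge2$ of manipulators, with $2k$ other
voters, and to bribery with any fixed limit of at least two. In contrast, the
problem is in P for one manipulator. It is also in P for two manipulators under
every other combination of the four vote types and four ways of scoring ties
that Fitzsimmons and Hemaspaandra consider.
\end{abstract}

\section{Introduction}

Groups of people and of software agents often settle disagreements by voting,
and a voter can sometimes profit from misreporting his or her preferences. By
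the Gibbard--Satterthwaite theorem, no reasonable election system rules this
out~\cite{gib,sat}. Bartholdi, Tovey, and Trick~\cite{btt} therefore asked how
hard it is to find a successful manipulation.

The answer depends on which votes may be cast. Many hard manipulation problems
become easy when all votes are total orders that are single-peaked on a common
axis~\cite{fhhr,bbhh}. But voters are often indifferent between candidates, and
Fitzsimmons and Hemaspaandra~\cite{fh15} found that ties can bring the hardness
back. Weighted coalitional manipulation of 3-candidate Borda is in P for
single-peaked total orders. They proved it NP-complete for single-peaked top
orders, under each of the max, round-down, and average ways of scoring ties.
Menon and Larson~\cite{ml} extended the round-down and average results to other
3-candidate scoring rules.

All of this hardness comes from partitioning numbers. It needs an unbounded
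coalition whose weights are written in binary. If the weights are removed, or
written in unary, dynamic programming solves these problems in polynomial time.
So these results do not tell us whether ties matter when each voter has one
vote. In that setting, Yang and Guo~\cite{yg} showed that single-peaked Borda
manipulation by two voters with total orders is in P, for any number of
candidates.

Our main result is that ties make this problem hard. For Borda using average,
manipulation by two unweighted voters who may cast single-peaked weak orders is
NP-complete. Our elections have six voters in total, and the four
nonmanipulators cast total orders. Thus the same inputs are easy or hard
according to whether the two manipulators may express ties. As in~\cite{fh15},
we use Lackner's notion of single-peakedness~\cite{lac}, the axis is given, and
the goal is to make the preferred candidate one of the winners.

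In exchange for removing the weights and bounding the coalition, we use an
unbounded number of candidates, and weak orders in place of top orders. For two
manipulators, neither change can be avoided unless $\rm P=NP$. With a bounded
number of candidates, brute force suffices. For top orders we give a
polynomial-time algorithm. We also show that the problem is in P if there is
only one manipulator, or if average is replaced by min, max, or round down.

Section~\ref{sec:prelim} gives the definitions and an auxiliary NP-complete
problem. Section~\ref{sec:up} proves the main result, for every fixed coalition
size of at least two, and derives a corresponding result for bribery.
Section~\ref{sec:same} contains the algorithms. Section~\ref{sec:related}
compares our results with earlier work, and Section~\ref{sec:open} concludes.

\section{Preliminaries}\label{sec:prelim}

An \emph{election} has a set $C$ of $m\ge2$ candidates and a collection of
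votes. Our voters are unweighted. A vote is a \emph{weak order}
$G_1>\cdots>G_r$, where the nonempty \emph{groups} $G_i$ partition $C$. We
write $c\sim d$ if $c$ and $d$ are tied, i.e., lie in the same group. The vote
is a \emph{total order} if all groups are singletons, a \emph{top order} if all
groups except possibly $G_r$ are singletons, and a \emph{bottom order} if all
groups except possibly $G_1$ are singletons. These are our four \emph{vote
types}.

An \emph{axis} is a linear arrangement of $C$. A vote is \emph{single-peaked}
if every set $G_1\cup\cdots\cup G_i$ is an interval of the axis. Equivalently,
no candidate lies between two candidates that are both strictly preferred to
it. This is the model of Lackner~\cite{lac} used in~\cite{fh15}, and it is
called ``possibly single-peaked'' in~\cite{fh16}. For total orders it agrees
with Black's definition~\cite{bla}. A vote that ranks $p$ uniquely first is
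single-peaked exactly when it weakly increases toward $p$ from both ends of the
axis.

A \emph{scoring vector} is a list of integers $s_1\ge\cdots\ge s_m\ge0$. The
\emph{Borda} vector is $\langle m-1,\ldots,1,0\rangle$. We use the four
\emph{extensions} to votes with ties from~\cite{fh15}. If $G_i$ occupies
positions $h,\ldots,h'$ of a vote with $r$ groups, then each member of $G_i$
receives the following score.
\begin{description}
\item[Min:] $s_{h'}$.
\item[Max:] $s_h$.
\item[Round down:] $s_{m-r+i}$.
\item[Average:] $(s_h+\cdots+s_{h'})/(h'-h+1)$.
\end{description}
The \emph{winners} are all candidates with the highest total score.

For a weak order $v$, let $\sgn_v(c,d)$ be $1$ if $c>d$, $0$ if $c\sim d$, and
$-1$ if $c<d$. Put
\[
\sigma_v(c)=\sum_{d\in C}\sgn_v(c,d).
\]
Under Borda using average, $v$ gives $c$ exactly $(m-1+\sigma_v(c))/2$ points,
so we may compare candidates by their total $\sigma$-values. Note that
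$\sum_c\sigma_v(c)=0$, that $\sigma_v(c)>\sigma_v(d)$ exactly when $c>d$, and
that $\sigma_v(c)\le m-1$, with equality exactly when $c$ is uniquely first.

\begin{example}
On the axis $a,b,p,d$, the vote $p>b\sim d>a$ is single-peaked. The
$\sigma$-values of $p,b,d,a$ are $3,0,0,-3$, and their Borda scores using
average are $3,1.5,1.5,0$.
\end{example}

\subsection{Election Problems}

Fix a vote type, an extension, and an integer $k\ge1$. Call a vote \emph{legal}
if it has that type and is single-peaked. Following Walsh~\cite{wal}, the axis
is part of the input and also binds the manipulators. Bribery was introduced
in~\cite{fhh}.

\prob{$k$-Manipulation}
{Candidates $C$, an axis, a list of legal votes, and a candidate $p\in C$.}
{Can we add $k$ legal votes so that $p$ is a winner?}

\prob{$k$-Bribery}
{Candidates $C$, an axis, a list of legal votes, and a candidate $p\in C$.}
{Can we replace at most $k$ of the votes by legal votes so that $p$ is a
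winner?}

Both problems are in NP. Say that a vote $v'$ \emph{dominates} a vote $v$ if,
for every candidate $c$, the score of $p$ minus the score of $c$ is at least as
large in $v'$ as in $v$. The following fact is essentially Lemma~2
of~\cite{fh16}.

\begin{lemma}\label{lem:first}
For every scoring vector, vote type, and extension, each legal vote is
dominated by a legal vote that ranks $p$ uniquely first.
\end{lemma}

\begin{proof}
The candidates ranked at least as high as $p$ form an interval $I$. Reorder $I$
as a single-peaked total order headed by $p$, and keep the later groups. The
new vote is legal. The score of $p$ does not decrease, and scores outside $I$
do not change. Each member of $I$ received at least as many points as $p$
before the change, and receives at most as many afterward.
\end{proof}

\subsection{Computational Complexity}

Our starting point is the following NP-complete problem~\cite{gj}.

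\prob{Exact Cover by 3-Sets}
{A set $U$ with $3q$ elements and 3-element subsets $S_1,\ldots,S_n$ of $U$.}
{Do some $q$ of these subsets partition $U$?}

We first turn it into a problem in which only neighbors interact. Consider
three instructions that act on a string of bits.
\begin{itemize}
\item $\mathrm{split}(i)$ replaces bit $i$ by two bits with the same sum. So
$0$ becomes $00$, and $1$ becomes our choice of $10$ or $01$.
\item $\mathrm{join}(i)$ replaces bits $i$ and $i+1$ by their sum. It fails if
both are $1$.
\item $\mathrm{test}(i)$ changes nothing. It fails if bits $i$ and $i+1$
differ.
\end{itemize}
The length of the string after each instruction does not depend on our choices.
So we may assume below that all indices are in range and that the final string
has the right length.

\prob{Bit Rewriting}
{An initial bit string, a final bit string, and a sequence of instructions.}
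{Can the sequence be executed without failure so that it turns the initial
string into the final string?}

\begin{theorem}\label{thm:bits}
Bit Rewriting is NP-complete.
\end{theorem}

\begin{proof}
Membership in NP is clear. For hardness we build three subroutines.

The sequence $\mathrm{split}(i)$, $\mathrm{join}(i+1)$, $\mathrm{split}(i+1)$,
$\mathrm{join}(i)$ is an \emph{optional swap}. It can leave bits $i$ and $i+1$
as they are, it can exchange them, and it has no other successful outcome.

By making $\ell$ passes of optional swaps over a window of $\ell$ bits, as in
bubble sort, we can \emph{shuffle} the window. The possible outcomes are
exactly its rearrangements.

Suppose that a bit $x$ is followed by a block of $\ell\ge2$ copies of a bit
$y$. Shuffle these $\ell+1$ bits and test that the first $\ell$ are equal. The
result consists of $\ell$ copies of a bit $y'$ followed by a bit $x'$, where
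$\ell y'+x'=\ell y+x$. Since $\ell\ge2$, this forces $y'=y$ and $x'=x$. So we
can \emph{carry} a bit across a block.

Now take an instance of Exact Cover by 3-Sets. We may assume that $n\ge q\ge1$
and that every element lies in some set. The initial string is
$1^{5q}0^{5(n-q)}$. Shuffle it, view it as $n$ blocks of length five, and test
that each block is constant. The outcomes correspond to the choices of $q$
sets, with block $j$ consisting of ones exactly when $S_j$ is chosen.

Process the elements of $U$ in turn. For the current element $u$ and each $S_j$
containing $u$, detach the last bit of block $j$ and carry it across blocks
$j+1,\ldots,n$. Each block loses three bits in total, so every block always has
length at least two. At the end, the $2n$ bits still in the blocks are followed
by one window for each element. The window of $u$ has one bit for each set
containing $u$, which records whether that set was chosen.

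Finally, shuffle the first $2n$ bits, and shuffle each element's window. Let
the final string have $1^{2q}0^{2(n-q)}$ in the first $2n$ positions and
$10\cdots0$ in each window. It can be reached exactly when every element lies
in exactly one chosen set.
\end{proof}

\section{Results}

\subsection{Complexity Goes Up}\label{sec:up}

Without ties, two manipulators face an easy problem.

\begin{theorem}[Yang and Guo~\cite{yg}]
Unweighted Borda manipulation with two manipulators is in P for single-peaked
total orders on a given axis.
\end{theorem}

Yang and Guo require $p$ to be the only winner. The version defined above is in
P as well, by Theorem~\ref{thm:easy} below. Our main result is the following.

\begin{theorem}\label{thm:main}
For every fixed $k\ge2$, Borda $k$-Manipulation for single-peaked weak orders
using average is NP-complete. This holds even if there are exactly $2k$
nonmanipulators and all of them cast total orders.
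\end{theorem}

A manipulator who ranks $p$ first has to merge the two sides of the axis into
one ranking. We begin by showing that an abstract version of this task is hard.

Consider two disjoint sequences of \emph{items}, called \emph{chains}. A
\emph{merge} is a weak order on all items in which each chain is weakly
increasing. Suppose that every item has a color. For a merge $v$, an item $x$,
and a color $\kappa$, let
\[
N_v(x,\kappa)=\sum_{y\text{ of color }\kappa}\sgn_v(x,y).
\]

\prob{Colored Merging}
{Two chains whose items have colors in $\{0,1,2,3,4\}$, and an integer target
$\tau(x,\kappa)$ for each item $x$ and color $\kappa$.}
{Are there merges $v_1,v_2$ with
$N_{v_1}(x,\kappa)+N_{v_2}(x,\kappa)=\tau(x,\kappa)$ for all $x$ and $\kappa$?}

\begin{lemma}\label{lem:merge}
Colored Merging is NP-hard.
\end{lemma}

\begin{proof}
We reduce from Bit Rewriting. We draw the instructions as rows of gates, and
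let $v_1$ simulate the odd rows and $v_2$ the even rows. A bit passed from one
row to the next is an item. Its target is fixed, so moving it up in one merge
forces it down in the other. Further items, called posts, keep the gates apart.

\medskip\noindent\textbf{The network.}
We use the gates in the first two columns of Table~\ref{tbl:gates}, arranged in
rows $1,\ldots,H$. The outputs of row $r$ are connected to the inputs of row
$r+1$, in left-to-right order, by \emph{arcs}. These arcs form \emph{layer}
$r$. An arc leaves its \emph{tail} gate and enters its \emph{head} gate.

Row $1$ consists of sources that spell the initial string, and row $H$ of sinks
that spell the final string. Each instruction gets a row with the corresponding
gate, and with a wire for each bit that the instruction does not touch. We will
insert further rows that consist only of wires. The Bit Rewriting instance is
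positive exactly when the arcs can be labeled with bits so that every gate
obeys its rule. Call such a labeling \emph{valid}.

\begin{table}[t]
\centering\small
\caption{The gates. Inputs are $x$ or $x_1,x_2$, and outputs are $y$ or
$y_1,y_2$, numbered from left to right. Offsets and bits are listed as
(inputs;\,outputs). The last two columns give every bit pattern that obeys the
rule, together with a local order that represents it.}
\label{tbl:gates}
\medskip
\begin{tabular}{l|l|l|l|l}
Gate & Rule & Offsets & Bits & Local order\\ \hline
source of $\varepsilon$ & $y=\varepsilon$ & $(\,;-2\varepsilon)$ &
 $(\,;\varepsilon)$ & $y$\\ \hline
sink of $\varepsilon$ & $x=\varepsilon$ & $(2\varepsilon;\,)$ &
 $(\varepsilon;\,)$ & $x$\\ \hline
wire & $x=y$ & $(1;-1)$ & $(0;0)$ & $y<x$\\
 & & & $(1;1)$ & $x<y$\\ \hline
split & $x=y_1+y_2$ & $(2;-2,0)$ & $(0;0,0)$ & $y_1<y_2<x$\\
 & & & $(1;0,1)$ & $y_1<x<y_2$\\
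 & & & $(1;1,0)$ & $x\sim y_1\sim y_2$\\ \hline
join & $x_1+x_2=y$ & $(0,2;-2)$ & $(0,0;0)$ & $y<x_1<x_2$\\
 & & & $(1,0;1)$ & $x_1<y<x_2$\\
 & & & $(0,1;1)$ & $x_1\sim x_2\sim y$\\ \hline
test & $x_1=x_2=y_1=y_2$ & $(0,0;0,0)$ & $(0,0;0,0)$ &
 $x_1\sim x_2\sim y_1\sim y_2$\\
 & & & $(1,1;1,1)$ & $x_1\sim x_2<y_1\sim y_2$
\end{tabular}
\end{table}

We insert the extra rows, and give each gate $g$ two integer \emph{columns}
$\cin(g)$ and $\cout(g)$, so that the following conditions hold.
\begin{enumerate}
\item[(a)] If $g$ is in row $r$, then $\cout(g)\equiv r\pmod 2$ and
$\cout(g)=\cin(g)\pm1$.
\item[(b)] An arc from $g$ to $g'$ has $\cout(g)=\cin(g')$. We call this number
the column of the arc.
\item[(c)] Along each row, both $\cin$ and $\cout$ are weakly increasing, and
no two gates have the same pair of columns.
\item[(d)] Every arc has a wire at one or both of its ends.
\end{enumerate}
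Say that $g$ \emph{moves right} if $\cout(g)=\cin(g)+1$, and \emph{moves left}
otherwise. Let the sources move right, with out-columns $1,3,5,\ldots$, and add
a row of wires that move right. Before each instruction, the latest row will
consist of wires with distinct out-columns. We handle the instruction as
follows.
\begin{enumerate}
\item If its gate has two inputs, add rows of wires in which the bits up to and
including the first input move right and the others move left. Stop when the
two inputs share a column. This happens because their distance is even and
drops by two in each row.
\item Add the row of the instruction, with all gates moving right.
\item Add a row of wires in which the bits up to and including the first output
of the instruction's gate move left and the others move right.
\end{enumerate}
After the last instruction add the sinks, moving right. In the row of step~3
the gates have distinct out-columns, and in every other row they have distinct
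in-columns. So (a)--(d) hold. The largest distance between neighboring arcs
grows by at most two per instruction, so the network has polynomial size. Shift
all columns by an even number so that they are at least $2$, and let $K\ge3$ be
the least odd number such that they are all less than $2K$.

\medskip\noindent\textbf{The chains.}
Let $F=(H+1)K$. The items are the arcs and the \emph{posts}
$A_1,\ldots,A_{F+K+1}$ and $B_1,\ldots,B_F$. Arcs have color $0$. The post
$A_i$ has color $1$ or $2$, and $B_i$ has color $3$ or $4$, according to
whether $i$ is odd or even.

The first chain contains the $A$-posts in order, and the second contains the
$B$-posts in order. We call the part of the first chain between $A_i$ and
$A_{i+1}$ \emph{$A$-lane $i$}, and define $B$-lanes likewise. Put
\[
\lambda(r,c)=\lfloor r/2\rfloor K+\lfloor c/2\rfloor .
\]
An arc in layer $r$ and column $c$ goes into lane $\lambda(r,c)$. This is an
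$A$-lane if $r$ is even and a $B$-lane if $r$ is odd. Since
$1\le\lfloor c/2\rfloor<K$ and $c\equiv r\pmod2$, a lane determines the layer
and the column. We list the arcs within a lane from left to right.

Define two total orders on the posts. Both are increasing on the $A$-posts and
on the $B$-posts, and for $1\le j\le F$ they satisfy
\[
\varphi_1:\ A_j<B_j<A_{j+1},\qquad\qquad
\varphi_2:\ A_{j+K}<B_j<A_{j+K+1}.
\]
For $1\le j<F$, the \emph{gap} $(i,j)$ is the space strictly above $A_i$ and
$B_j$ and strictly below $A_{i+1}$ and $B_{j+1}$. It is a space between
consecutive posts of $\varphi_1$ if $i-j\in\{0,1\}$, and of $\varphi_2$ if
$i-j\in\{K,K+1\}$.

A gate $g$ in row $r$ has input lane $\lambda(r-1,\cin(g))$ and output lane
$\lambda(r,\cout(g))$. One is an $A$-lane $i$ and the other is a $B$-lane $j$.
By (a), $i-j\in\{0,1\}$ if $r$ is odd, and $i-j\in\{K,K+1\}$ if $r$ is even. We
assign to $g$ the gap $(i,j)$ of $\varphi_1$ in the first case, and of
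$\varphi_2$ in the second. By (c), different gates get different gaps.

\medskip\noindent\textbf{The targets.}
A \emph{local order} for a gate is a weak order on its arcs in which
$x_1\le x_2$ if there are two inputs and $y_1\le y_2$ if there are two outputs.
The \emph{local score} of an arc is the number of arcs below it minus the
number above it in this order.

Choose a local order for every gate and insert it into the gate's gap. Each arc
has one end in an odd row and one in an even row. So this extends $\varphi_1$
and $\varphi_2$ to weak orders $v_1$ and $v_2$ on all items. We call such a
pair \emph{regular}.

Both $v_1$ and $v_2$ are merges. Indeed, each arc lies between the two posts
that bound its lane. If two arcs of one lane belong to the same gate in $v_e$,
then the local order respects their order in the chain. If they belong to
different gates, then by (c) the other lane of the left gate has a smaller
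number than the other lane of the right gate. So the left gate has the lower
gap.

For regular pairs, the sum $N_{v_1}(x,\kappa)+N_{v_2}(x,\kappa)$ does not
depend on the local orders when $x$ is a post or $\kappa\ne0$. In these cases
let $\tau(x,\kappa)$ be that sum. When $x$ is an arc and $\kappa=0$, the sum
equals a number $\rho(x)$ that does not depend on the local orders, plus the
two local scores of $x$. Let $\beta_{\rm tail}(x)$ and $\beta_{\rm head}(x)$ be
the offsets that Table~\ref{tbl:gates} assigns to $x$ at its two ends, and set
\[
\tau(x,0)=\rho(x)+\beta_{\rm tail}(x)+\beta_{\rm head}(x).
\]
This completes the construction, which takes polynomial time.

\medskip\noindent\textbf{Every solution is regular.}
Let $u_1,u_2$ be merges that meet the targets. We show that they form a regular
pair, possibly after exchanging them. Write $N_u(x,A)=N_u(x,1)+N_u(x,2)$ and
$N_u(x,B)=N_u(x,3)+N_u(x,4)$.

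For any merge $u$ and any $i\le F+K$,
\[
\sum_{h\le i}N_u(A_h,A)=\sum_{h\le i<h'}\sgn_u(A_h,A_{h'}).
\]
This takes its least possible value exactly when $A_i<A_{i+1}$ in $u$. Both
members of a regular pair attain that value, so the targets force $u_1$ and
$u_2$ to attain it. Hence the $A$-posts are strictly increasing in both merges.
The same argument applies to the $B$-posts.

It follows that $N_{u_e}(A_i,B)$ determines how $A_i$ compares with every
$B$-post, and that $N_{u_e}(B_j,A)$ determines how $B_j$ compares with every
$A$-post. Call a post \emph{correct} in $u_e$ if it compares with all posts as
it does in $\varphi_e$. The targets give the following rule.
\begin{equation}
\text{A post that is correct in one of $u_1,u_2$ is correct in the other.}
\tag{$*$}
\end{equation}

We have $N_{u_1}(A_1,B)+N_{u_2}(A_1,B)=-2F$, so $A_1<B_1$ in both merges. The
corresponding sum for $A_2$ is $-2F+2$. So either $A_2\sim B_1$ in both merges,
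or $B_1<A_2$ in one of them. Let $M=F+K+1$ be the number of $A$-posts. The
first alternative gives $N_{u_1}(B_1,A)+N_{u_2}(B_1,A)=6-2M$, while the targets
require $2K+4-2M$. Since $K\ge3$, it is impossible. After exchanging the merges
if necessary, $A_1<B_1<A_2$ in $u_1$. So $B_1$ is correct in $u_1$, and by
$(*)$ also in $u_2$.

Suppose that $j<F$ and that $B_1,\ldots,B_j$ are correct in both merges. In
$u_2$ we have $A_{j+1}<A_{j+2}<A_{j+K}<B_j$, so $A_{j+1}$ and $A_{j+2}$ are
correct in $u_2$. By $(*)$ they are correct in $u_1$, which gives
$A_{j+1}<B_{j+1}<A_{j+2}$ in $u_1$. So $B_{j+1}$ is correct in $u_1$, and by
$(*)$ also in $u_2$. By induction, $u_1$ extends $\varphi_1$ and $u_2$ extends
$\varphi_2$.

Now let $x$ be an arc in $A$-lane $i$. Its layer is at least $2$, so $K<i<F$.
Both merges have $A_i\le x\le A_{i+1}$. This settles all comparisons of $x$
with posts, except those with $A_i$ and $A_{i+1}$, the one with $B_i$ in $u_1$,
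and the one with $B_{i-K}$ in $u_2$. The settled comparisons agree with those
in a regular pair.

The four posts $A_i$, $A_{i+1}$, $B_i$, and $B_{i-K}$ have four different
colors, because $K$ is odd. So each is governed by a separate target of $x$.
The target for the color of $A_i$ gives
$\sgn_{u_1}(x,A_i)+\sgn_{u_2}(x,A_i)=2$, and hence $x>A_i$ in both merges.
Likewise $x<A_{i+1}$ in both. The other two targets force $\sgn_{u_1}(x,B_i)$
and $\sgn_{u_2}(x,B_{i-K})$ to have the values they have in a regular pair. For
an arc in $B$-lane $j$, the same argument applies with the posts $B_j$,
$B_{j+1}$, $A_{j+1}$, and $A_{j+K+1}$.

Thus, in each merge, every arc lies in the gap of its gate. The orders within
the gaps respect the chains, so they are local orders. Hence $(u_1,u_2)$ is
regular.

\medskip\noindent\textbf{Regular solutions and valid labelings.}
A regular pair meets the targets exactly when each arc $x$ has a real number
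$z(x)$ such that its local scores are
\begin{equation}\label{eq:local}
\beta_{\rm tail}(x)+2z(x)\ \text{ at its tail}\qquad\text{and}\qquad
\beta_{\rm head}(x)-2z(x)\ \text{ at its head.}
\end{equation}
Given a valid labeling $z$, the local orders in Table~\ref{tbl:gates} have
exactly these local scores. So a valid labeling yields a solution.

Conversely, suppose that \eqref{eq:local} holds for all arcs. Local scores at a
wire lie in $[-1,1]$, so (d) gives $0\le z(x)\le1$ for every arc. The local
score at a source or sink of $\varepsilon$ is $0$, so its arc has
$z=\varepsilon$. At every other gate, the local scores sum to zero and so do
the offsets. Therefore the $z$-values of the inputs and of the outputs have the
same sum.

We show, row by row, that all $z$-values are bits and that all rules are
obeyed. Consider a gate whose inputs are known to be bits.
\begin{itemize}
\item At a wire or a join, the output is the sum of the inputs. It is an
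integer in $[0,1]$, and the rule holds.
\item At a split with input $0$, both outputs are $0$. With input $1$, the
input arc has local score $0$. So either $y_1<x<y_2$ or all three arcs are
tied. The outputs are then $(0,1)$ or $(1,0)$, respectively.
\item At a test, unequal inputs would have local scores $-2$ and $0$. Among
four arcs, a score of $-2$ occurs only in a lowest group of size two. The two
arcs outside that group have scores of at least $1$, so no arc has score $0$.
Hence the inputs are equal. Their sum is $0$ or $2$, which forces both outputs
to equal them.
\end{itemize}
So $z$ is a valid labeling.
\end{proof}

Next we remove the colors. We replace each item by a number of candidates that
depends on its color, so that a single Borda score encodes all of the item's
targets. We also add four items. They neutralize any manipulators beyond the
first two, and they supply spare candidates for the nonmanipulators' votes.

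\begin{lemma}\label{lem:scores}
Fix $k\ge2$. Given an instance of Colored Merging, we can in polynomial time
either conclude that it is negative, or construct $m$ candidates on an axis, a
candidate $p$, and an integer $D(c)$ for each candidate $c$, with the following
properties.
\begin{enumerate}
\item $\sum_cD(c)=0$ and $D(p)=k(m-1)$. All values $D(c)$ have the same parity
and absolute value at most $k(m-1)$. They weakly increase toward $p$ from both
ends of the axis.
\item The axis consists of a set $E$ with $|E|\ge3$, then candidates
$c_0,\ldots,c_t$ that include $p$, and then a set $E'$. The function $D$ is
constant on $E\cup\{c_0\}$ and on $\{c_t\}\cup E'$, and
\[
D(p)-D(c_0)\le2k|E|,\qquad D(p)-D(c_t)\le2k|E'|.
\]
\item The instance is positive if and only if there are single-peaked weak
orders $v_1,\ldots,v_k$ with $\sum_e\sigma_{v_e}(c)=D(c)$ for all $c$.
\end{enumerate}
\end{lemma}

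\begin{proof}
If some target exceeds twice the number of items in absolute value, the
instance is negative. Assume otherwise.

\medskip\noindent\textbf{From two merges to $k$ merges.}
Add items $a^-$ and $a^+$ at the beginning and end of the first chain, and
$b^-$ and $b^+$ at the beginning and end of the second. Give $a^+,b^+,b^-,a^-$
the new colors $5,6,7,8$, respectively. Let $n$ be the resulting number of
items.

Call a merge \emph{active} if it has the form
$a^-<b^-<(\text{old items})<a^+<b^+$. The \emph{idle} merge has two groups: the
entire first chain, and above it the entire second chain. For two active and
$k-2$ idle merges, the sum $\sum_eN_{v_e}(x,\kappa)$ is a known constant if $x$
or $\kappa$ is new. In that case let $\tau'(x,\kappa)$ be this constant. For
old $x$ and $\kappa$, let
\[
\tau'(x,\kappa)=\tau(x,\kappa)+(k-2)N_{\rm idle}(x,\kappa).
\]
Then $|\tau'(x,\kappa)|\le kn$ always holds. A solution of the given instance
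yields two active and $k-2$ idle merges that meet the targets $\tau'$.

Conversely, suppose that $k$ merges meet $\tau'$. Each new item is alone in its
color, so the targets prescribe $\sum_e\sgn_{v_e}(x,y)$ for all new items
$x,y$.
\begin{itemize}
\item For $(a^+,a^-)$ and for $(b^+,b^-)$ the sum is $2$. So exactly $k-2$
merges tie the entire first chain, and exactly $k-2$ tie the entire second
chain.
\item For $(b^-,a^-)$ and for $(b^+,a^+)$ the sum is $k$. So every merge has
$a^-<b^-$ and $a^+<b^+$. Hence a merge that ties either chain has $a^+<b^-$.
\item For $(a^+,b^-)$ the sum is $4-k$. So at most $k-2$ merges have $a^+<b^-$.
\end{itemize}
Therefore the same $k-2$ merges tie both chains, and these merges are idle. The
other two, restricted to the old items, solve the given instance.

\medskip\noindent\textbf{From items to candidates.}
Let $Q=10kn$, and put
\[
\ell_\kappa=Q^{\kappa+1}\ \ (0\le\kappa\le6),\qquad
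\ell_7=Q^8+1,\qquad \ell_8=Q^9+1.
\]
Replace each item of color $\kappa$ by $\ell_\kappa$ consecutive candidates,
called its \emph{copies}. The axis lists the first chain, then $p$, and then
the second chain in reverse. The number $m$ of candidates is polynomial in $n$.
Set $D(p)=k(m-1)$, and for a copy $c$ of an item $x$ set
\[
D(c)=-k+\sum_{\kappa=0}^8\ell_\kappa\,\tau'(x,\kappa).
\]

A merge $v$ defines a single-peaked vote, also written $v$: put $p$ uniquely
first, tie the copies of each item, and order the items as in $v$. For a copy
$c$ of $x$,
\begin{equation}\label{eq:copies}
\sigma_v(c)=-1+\sum_\kappa\ell_\kappa N_v(x,\kappa).
\end{equation}
So $k$ merges that meet $\tau'$ give votes whose $\sigma$-values sum to $D$.

Conversely, let $v_1,\ldots,v_k$ be single-peaked votes whose $\sigma$-values
sum to $D$. The value of $D(p)$ forces $p$ to be uniquely first in all of them.
So each vote weakly increases toward $p$. Of two copies of one item, the one
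nearer to $p$ has at least as large a $\sigma$-value in every vote. Their
totals are equal, so they are tied in every vote. Hence the votes come from
merges. By \eqref{eq:copies}, for each item $x$,
\[
\sum_\kappa\ell_\kappa d_\kappa=0,\qquad\text{where }
d_\kappa=\sum_eN_{v_e}(x,\kappa)-\tau'(x,\kappa).
\]
The $d_\kappa$ are integers with $|d_\kappa|\le2kn$. For every $\kappa$ we have
$2kn\sum_{\kappa'<\kappa}\ell_{\kappa'}\le4knQ^\kappa<\ell_\kappa$. So a
highest nonzero term could not be canceled by the lower terms, and all
$d_\kappa$ are zero. The merges therefore meet $\tau'$. This proves property~3.

\medskip\noindent\textbf{The remaining properties.}
Let $c_0$ and $c_t$ be the copies of $a^-$ and $b^-$ nearest to $p$. Let $E$
and $E'$ consist of the other copies of $a^-$ and of $b^-$, so that $|E|=Q^9$
and $|E'|=Q^8$. We check properties~1 and~2 directly, and declare the instance
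negative if either fails. To justify this, we show that both hold for a
positive instance. In that case $D$ is the sum of the $\sigma$-values of two
active and $k-2$ idle votes. Only the parity condition and the two inequalities
need an argument.

If $c$ lies in a group $G$ of $v$, then $\sigma_v(c)\equiv m-|G|\pmod2$. Among
the $\ell_\kappa$, only $\ell_7$ and $\ell_8$ are odd. So all three groups of
an idle vote have odd size. In an active vote, the odd groups are exactly
$\{p\}$, the copies of $a^-$, and the copies of $b^-$. Thus the two active
votes together contribute an even number to each $D(c)$, and
$D(c)\equiv(k-2)(m-1)\pmod 2$ for all $c$.

In each of these votes, $\sigma_v(p)-\sigma_v(c)$ is twice the number of
candidates above $c$, plus the number of other candidates tied with $c$. At
most $nQ^7$ candidates are copies of neither $a^-$ nor $b^-$. Since $a^-<b^-$
in active and idle merges,
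\begin{align*}
\sigma_v(p)-\sigma_v(c_t)&\le|E'|+2nQ^7\le2|E'|,\\
\sigma_v(p)-\sigma_v(c_0)&\le|E|+2(nQ^7+Q^8+1)\le2|E|.
\end{align*}
Summing over the $k$ votes gives the inequalities in property~2.
\end{proof}

It remains to choose nonmanipulators who force the manipulators to produce
exactly the values $D$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We reduce from Colored Merging, using Lemma~\ref{lem:scores}. If the lemma
declares the instance negative, output a two-candidate election in which all
$2k$ nonmanipulators rank $p$ last. Otherwise use the candidates and axis that
it provides. Let $p=c_h$, and put $\delta_i=(D(p)-D(c_i))/2$. These numbers are
integers, and
\[
k|E|\ge\delta_0\ge\cdots\ge\delta_h=0\le\cdots\le\delta_t\le k|E'|.
\]

The nonmanipulators cast $k$ \emph{left votes} and $k$ \emph{right votes}.
\begin{itemize}
\item Each left vote starts from the order $c_0>c_1>\cdots>c_t$. For
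$1\le i\le h$, create $\delta_{i-1}-\delta_i$ empty positions between $c_{i-1}$
and $c_i$, counted over all left votes together. This makes $\delta_0\le k|E|$
positions, so we can distribute them with at most $|E|$ in each vote. In each
vote, fill these positions from top to bottom with members of $E$, moving
outward along the axis. Append the rest of $E$ and then $E'$, each in outward
order.
\item The right votes are symmetric. They start from $c_t>\cdots>c_0$. For
$h<i\le t$, they together place $\delta_i-\delta_{i-1}$ members of $E'$ between
$c_i$ and $c_{i-1}$. They end with the rest of $E'$ and then $E$.
\end{itemize}
Every initial segment of each vote is an interval of the axis. So these votes
are single-peaked total orders.

Let $S(c)$ be the Borda score that $c$ receives from them. For $1\le i\le h$,
the left votes contribute $k+\delta_{i-1}-\delta_i$ to $S(c_{i-1})-S(c_i)$, and
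the right votes contribute $-k$. Together with the symmetric calculation for
$i>h$, this gives
\begin{equation}\label{eq:lead}
S(c_i)-S(p)=\delta_i\qquad(0\le i\le t).
\end{equation}
Also, every nonmanipulator ranks $c_0$ above all of $E$, and $c_t$ above all of
$E'$.

Suppose that the instance is positive, and let the manipulators cast the votes
from property~3. They give $p$ exactly $\delta_i$ more points than $c_i$, so
$p$ ties with every $c_i$. They give each member of $E$ the same total as
$c_0$, and each member of $E'$ the same total as $c_t$. So these candidates
finish behind $p$, and $p$ is a winner.

Conversely, suppose that votes $v_1,\ldots,v_k$ make $p$ a winner. By
Lemma~\ref{lem:first} we may assume that they rank $p$ uniquely first, so
$\sum_e\sigma_{v_e}(p)=D(p)$. Then \eqref{eq:lead} gives
$\sum_e\sigma_{v_e}(c_i)\le D(c_i)$ for every $i$. For $c\in E$,
single-peakedness gives
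\[
\sum_e\sigma_{v_e}(c)\le\sum_e\sigma_{v_e}(c_0)\le D(c_0)=D(c),
\]
and the same argument applies to $E'$. Thus $\sum_e\sigma_{v_e}(c)\le D(c)$ for
every candidate. Summed over all candidates, both sides are zero. So equality
holds for every candidate, and the instance is positive by property~3.
\end{proof}

The same values $D$ give hardness for bribery. Here the number of voters is not
bounded.

\begin{theorem}\label{thm:bribery}
For every fixed $k\ge2$, Borda $k$-Bribery for single-peaked weak orders using
average is NP-complete, even if all votes in the input are top orders.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:scores}, and output a fixed negative instance if it
declares the given instance negative.

Let $c$ and $d$ be neighbors on the axis. Take the vote
$c>d>(\text{all others tied})$ and, for every $x\notin\{c,d\}$, the vote
$x>(\text{all others tied})$. These are single-peaked top orders. Their total
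$\sigma$-value is $(m-1)-(m-2)=1$ at $c$ and $(m-3)-(m-2)=-1$ at $d$. At every
other candidate it is $-2+(m-1)-(m-3)=0$.

The entries of $D$ are polynomially bounded integers with sum zero. So, working
along the axis, we can combine polynomially many such collections to obtain the
total $-D$. Every vote used has $\sigma_v(p)\ge-2$. Add $k$ \emph{special}
voters, who rank the three leftmost candidates first, in axis order, and tie
the rest. Their votes have $\sigma_v(p)=-3$.

The total $\sigma$-values sum to zero, so a winner has a nonnegative total. The
total of $p$ is initially $-k(m+2)$. Bribing a special voter raises it by at
most $m+2$, and bribing any other voter raises it by at most $m+1$. So a
successful bribery changes exactly the special votes, and leaves $p$ with total
zero. All totals must then be zero, which means that the $\sigma$-values of the
new votes sum to $D$. Conversely, replacing the special votes by votes whose
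$\sigma$-values sum to $D$ makes every candidate a winner. Property~3 completes
the proof.
\end{proof}

\subsection{Complexity Remains the Same}\label{sec:same}

We now show that the increase in complexity requires the second manipulator,
weak orders, and the average extension. The algorithms work for all scoring
vectors.

\begin{theorem}\label{thm:easy}
In single-peaked electorates, with the axis and the scoring vector given in the
input, $k$-Manipulation and $k$-Bribery are in P in the following cases.
\begin{enumerate}
\item $k=1$, for every vote type and every extension.
\item $k=2$, for total, top, and bottom orders with every extension.
\item $k=2$, for weak orders using min, max, or round down.
\end{enumerate}
\end{theorem}

\begin{proof}
For bribery, we try every set of at most $k$ voters as the manipulators. So it
suffices to treat manipulation. By Lemma~\ref{lem:first}, we consider only
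votes that rank $p$ uniquely first.

\medskip\noindent\textbf{Total, top, and bottom orders.}
A bottom order with $p$ uniquely first is a total order. So each manipulator
strictly ranks an interval $I$ containing $p$, and ties the other candidates
last. For total and bottom orders, $I=C$. We try all choices of $I$ for each
manipulator. A choice fixes the scores that the manipulator gives to $p$ and to
the candidates outside $I$. The score of a candidate in $I$ is a known
nonincreasing function of its position.

Let $a_1,a_2,\ldots$ and $b_1,b_2,\ldots$ be the members of $I$ to the left and
right of $p$, numbered outward. For each manipulator introduce Boolean
variables $X_{ij}$, meaning that $a_i>b_j$. Add the clauses
\[
X_{ij}\rightarrow X_{i-1,j}\qquad\text{and}\qquad X_{ij}\rightarrow X_{i,j+1}
\]
whenever the indices are in range. Their satisfying assignments correspond
exactly to the ways of interleaving the two sequences.

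The statement that $a_i$ receives at least $\theta$ points bounds the number of
$b$-candidates ranked above it. So it is always true, always false, or
equivalent to a single variable $X_{ij}$. Similarly, the corresponding
statement for $b_j$ is constant or equivalent to a single negated variable.

For each $c\ne p$, consider all pairs $(\theta_1,\theta_2)$ of scores that the
two manipulators might give to $c$. If the pair would put $c$ ahead of $p$, add
the clause
\[
\neg(c\text{ gets at least }\theta_1\text{ from }v_1)\ \vee\
\neg(c\text{ gets at least }\theta_2\text{ from }v_2).
\]
The resulting 2-CNF formula has polynomial size. It is satisfiable exactly when
$p$ can be made a winner with the chosen intervals, and this can be decided in
polynomial time~\cite{apt}. With one manipulator, the last clauses have one
literal each.

\medskip\noindent\textbf{Weak orders using min, max, or round down.}
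We show that a legal vote $\{p\}>G_2>\cdots>G_r$ is dominated by a
single-peaked top order. The previous algorithm then applies, since it uses the
nonmanipulators only through their scores.

For min, use $p>(\text{all others tied})$, as in~\cite{nw,fh15}. For max, break
the ties within each group in order of distance from $p$. The result is a
single-peaked total order. The score of $p$ is unchanged, and no other score
increases. For round down, break ties in the same way, keep the first $r-1$
candidates ranked, and tie the rest. There are still $r$ groups, so the score
of $p$ is unchanged, and no candidate has moved to an earlier group.

\medskip\noindent\textbf{One manipulator, weak orders using average.}
The vote is a strictly increasing sequence of intervals from $\{p\}$ to $C$. If
$I$ is followed by $J$, then each member of $J\setminus I$ receives the average
of $s_{|I|+1},\ldots,s_{|J|}$. Form a graph on the intervals containing $p$,
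with an edge from $I$ to $J\supsetneq I$ if this score puts no member of
$J\setminus I$ ahead of $p$. A successful vote exists exactly when there is a
path from $\{p\}$ to $C$.
\end{proof}

Theorems~\ref{thm:main}, \ref{thm:bribery}, and~\ref{thm:easy} settle all
sixteen combinations of vote type and extension for two voters.

\begin{corollary}
In single-peaked electorates with a given axis, Borda $2$-Manipulation and
Borda $2$-Bribery are NP-complete for weak orders using average. They are in P
for each of the other fifteen combinations.
\end{corollary}

\section{Related Work}\label{sec:related}

The closest results are those of Fitzsimmons and Hemaspaandra~\cite{fh15} and
Menon and Larson~\cite{ml}, which show that ties can raise the complexity of
weighted manipulation in single-peaked electorates, and the algorithm of Yang
and Guo~\cite{yg} for two unweighted manipulators. Theorem~\ref{thm:main} does
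not imply the 3-candidate weighted theorems. It establishes the same jump from
P to NP-completeness without weights and with a constant number of voters.
Fitzsimmons and Hemaspaandra later showed that the weighted jump for scoring
rules does not occur in Black's stricter model of single-peakedness with
ties~\cite{fh16}. Our hardness proof ties candidates on the same side of the
peak, so it does not apply to that model.

Without single-peakedness, two-voter Borda manipulation is already NP-complete
for total orders, as shown by Betzler, Niedermeier, and Woeginger~\cite{bnw}
and by Davies et al.~\cite{dknw}. Narodytska and Walsh~\cite{nw} showed that it
remains hard for top orders using round down or average. They also gave an
unweighted example in which partial votes create hardness. That example uses a
variant of Borda and a specially constructed class of elections on which
manipulation by total orders never succeeds. Our comparison concerns the usual
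Borda vector and all single-peaked electorates.

Several of our tools have precedents. Using the fixed sum of Borda scores to
turn upper bounds into equalities is part of the reductions
in~\cite{bnw,dknw}. Packing several equations into the digits of one number is
standard, and appears in the treatment of Partition$'$ in~\cite{fh15}. Our
placement of the network's rows alternately in two orders is in the spirit of
track layouts of subdivided graphs~\cite{dw}. Describing monotone boundaries by
2-CNF formulas is a known technique in discrete tomography~\cite{cd}.

\section{Conclusions and Future Work}\label{sec:open}

Ties can make single-peaked Borda manipulation hard even when every voter has
one vote. With an unbounded number of candidates, it is enough to let two of
six voters cast weak orders that are scored by averaging. For coalitions of
size at most two, this is the only hard combination of coalition size, vote
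type, and extension among those considered here.

Our gates rely on the equal spacing of the Borda scores, and it would be
interesting to know which other scoring rules are hard for two manipulators
using average. We have also left open whether hardness holds with fewer than
four nonmanipulators, and whether it holds when the preferred candidate must be
the only winner.

\end{document}
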